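# Stochastic Gradient Descent on Sorted Tables: The Optimal Price of Skipping a Full Shuffle

Claude

*Autonomous unpublished manuscript*

## Abstract

CorgiPile (Xu et al., 2022) runs stochastic gradient descent (SGD) on block storage by reading random blocks and shuffling them in a buffer. Its convergence bound carries a clustering factor $h_D$, which can be as large as the block size $b$ on a table sorted by label. We determine how much of this price is necessary.

We consider smooth, $\mu$-strongly convex losses with condition number $\kappa\ge2$, a read-only table of $N$ blocks, and a buffer of $n\le N/2$ blocks, with all sizes powers of two. The price is the squared distance to the optimum divided by the full-shuffle rate, apart from terms that depend on the initial point. On sorted two-class tables, after at least $\kappa/2$ passes, the worst-case price of CorgiPile is $\Omega(b)$. Changing only its block order reduces the price to $O(1+\frac bN\log\frac Nn)$. For $b\le N$, no data-independent loader does better, by a buffered analogue of Roth's discrepancy theorem.

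More generally, we give a formula for the optimal price in terms of the block variances at all scales. Its lower bound covers loaders that know the data and freely discard, repeat or reweight tuples. It applies to plain SGD with steps at most $1/(2\mu)$ and any averaging, on a class with no Lipschitz-Hessian requirement. The bounds agree up to $O(\kappa)$ for every number of passes, and up to absolute constants for sufficiently many passes.

## 1 Introduction

When a training set lives on disk, SGD receives its tuples one block at a time. Xu et al. [16] proposed CorgiPile for this setting: load $n$ random blocks, shuffle their tuples, train on them, and repeat. For strongly convex objectives, the leading term of their bound after $T$ updates is $(1-\alpha)h_D\sigma^2/T$. Here $\alpha=\frac{n-1}{N-1}$, $\sigma^2$ is the variance of a tuple gradient, and $h_D\sigma^2/b$ is the variance of a block gradient.

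**Clustered versus Sorted.** The tables that motivate CorgiPile are sorted by a label, a feature or a timestamp. Sorting makes each block unrepresentative, which is what $h_D$ records. It also makes neighboring blocks similar. Neither $h_D$ nor CorgiPile can register this second effect, since both are unchanged when the blocks are permuted.

**Existing Landscape and Challenges.** Later work reduces the effect of clustering by reorganizing the stored data [7, 18]. Known lower bounds for shuffled SGD use constant step sizes and involve neither blocks nor buffers [3, 4, 14]. A lower bound for block storage must handle a loader that keeps a few tuples from each block, reuses them, and weights them as it likes.

**Our Contributions.** We study the following questions:

> *How close to a full shuffle can SGD get on a sorted, read-only table? Which block order is best, and what does a larger buffer buy?*

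All results use the strongly convex model of Section 2. The lower bounds are stated for at least $\kappa/2$ passes.

**C1. A Limit of Random Block Orders.** On sorted two-class tables, CorgiPile has worst-case price $\Omega(b)$ for every prescribed schedule of admissible steps and averaging weights (Theorem 1).

**C2. A Better Order at the Same Cost.** FaroPile replaces the random block order by a scrambled van der Corput order. With the same reads and the same buffer, it improves this price by a factor $\Omega(\min\{b,N/\log N\})$ (Theorem 2).

**C3. A Matching Lower Bound for Every Variance Profile.** Let $h_k$ be the analogue of $h_D$ measured inside $k$ equal contiguous segments of the table. For sufficiently many passes, the optimal price over all loaders is, up to absolute constants,
$$
\min_{n\le k\le N}\Big\{\Big(\frac kn\Big)^2+\frac1N\sum_{k\le j<N} j\,h_j\Big\},
$$
where $j$ and $k$ range over powers of two (Theorems 2 and 3).

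**C4. Two Classes Already Force the Logarithm.** For data-independent loaders, the lower bound for label-sorted data holds with two classes in dimension three (Theorem 4).

**Overview.** Section 2 defines the model, and Section 3 examines sorted tables and CorgiPile. Section 4 presents the algorithm and the main theorems. Sections 5 and 6 discuss related work and conclude. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Tables

We minimize $F=\frac1m\sum_{i=1}^m f_i$, with minimizer $x^*$. The $m=Nb$ tuples are stored in consecutive blocks $B_1,\dots,B_N$ of size $b$. The numbers $N,b,n$ are powers of two, and $n\le N/2$.

The indices $j,k$ always range over powers of two, and logarithms are in base two. The symbols $\lesssim,\gtrsim,\asymp$ hide only absolute constants.

*Level $k$* is the partition of the table into $k$ equal contiguous *segments*. We write $f_I$ for the average loss over a set $I$ of tuples. For $k\le N$, let $I_k(l)$ be the level-$k$ segment containing $B_l$.

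**Assumption 1.**

1. Every $f_i$ is $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu\ge2$.
2. $\frac1m\sum_i\|\nabla f_i(x^*)\|^2\le\sigma^2$.
3. For a *profile* $b\ge h_1\ge h_2\ge h_4\ge\dots\ge h_{N/2}\ge1$ and every $k<N$,
$$
v_k:=\frac1N\sum_{l=1}^N\big\|\nabla f_{B_l}(x^*)-\nabla f_{I_k(l)}(x^*)\big\|^2\le h_k\frac{\sigma^2}{b}.
$$

Thus $h_1$ plays the role of $h_D$. Unlike [16], we require each loss to be strongly convex, as in $\ell_2$-regularized logistic regression. We do not require bounded gradients or Lipschitz Hessians.

### 2.2 Data Loaders

A *loader* controls an initially empty buffer of at most $nb$ tuples. It performs a finite sequence of two kinds of operation.

1. **Read.** Scan one block, keep any of its tuples, and evict any buffered tuples.
2. **Step.** Choose nonnegative weights $w_{t,i}$ supported on the buffer, and set
$$
x_{t+1}=x_t-\sum_i w_{t,i}\nabla f_i(x_t),\qquad \eta_t:=\sum_iw_{t,i}\le\frac1{2\mu}.
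$$

The loader makes at most $Q=KN$ reads, that is, $K$ passes. Steps are free. The output $\hat x$ is any convex combination of the iterates.

A loader is *oblivious* if its possibly random choices do not depend on the data. A general loader may know every $f_i$ in advance. The model includes CorgiPile, sliding windows, reservoir sampling, mini-batches and importance weights. It excludes writes to storage, momentum and variance reduction.

Our unit of error is
$$
\mathcal E:=\frac{\kappa\sigma^2}{\mu^2mK^2}.
$$
Up to logarithms, this is the known squared-distance guarantee for $K$ passes over fully shuffled data [10]. An error of $h\mathcal E$ has *price* $h$.

## 3 Data Shuffling Strategies on Sorted Tables

### 3.1 The Profile of a Sorted Table

**Example 1.** Consider a random table that satisfies items 1 and 2 of Assumption 1. Suppose $\nabla f_i(x^*)=c_i+z_i$, where the trend $c_i$ is deterministic, $\mathbb Ez_i=0$, and $\mathbb E\langle z_i,z_{i'}\rangle\le0$ for $i\ne i'$. The residuals contribute at most $\sigma^2/b$ to $\mathbb Ev_k$. The trend contributes at most its average variance within the level-$k$ segments.

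(a) *Sorted by label.* Suppose $C$ classes are stored one after another, each in uniformly random order, and the class-mean gradients have norm at most $2\sigma$. The trend is constant on all but $C-1$ segments, so
$$
\mathbb Ev_k\le\sigma^2/b+4(C-1)\sigma^2/k .
$$
Hence $h_k\lesssim1+Cb/k$ in expectation. For $C=2$ we call this a *sorted two-class table*, allowing one class to be empty.

(b) *Smooth drift.* If $\|c_{i+1}-c_i\|\le\sigma/m$, then $h_k\le1+b/k^2$ in expectation.

### 3.2 CorgiPile

The version of CorgiPile analyzed in [16] draws each buffer independently. The implemented version permutes all blocks once per pass. The next theorem covers both.

**Theorem 1.** *Let $K\ge\kappa/2$ and $R>0$. There are a distribution over sorted two-class tables in dimension 2 and a point $x_0$ with $\|x_0-x^*\|=R$ such that CorgiPile, with any prescribed step sizes in $[0,\frac1{2\mu}]$ and any prescribed averaging weights, satisfies*
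$$
\mathbb E\|\hat x-x^*\|^2\gtrsim\min\{R^2,\ b\,\mathcal E\}.
$$

### 3.3 Analysis and Summary

Table 1 compares this bound with the results of the next section.

| Strategy | Rewrites the table | Worst-case price |
|---|---|---|
| Shuffle once, then scan | Yes | $\tilde O(1)$ [10] |
| CorgiPile | No | $\Omega(b)$ |
| FaroPile with $k=n$ | No | $O(1+\frac bN\log\frac Nn)$ |
| Any oblivious loader, if $b\le N$ | No | $\Omega(1+\frac bN\log\frac Nn)$ |

*Table 1: Sorted two-class tables with $K\ge\kappa/2$. Terms involving the initial distance are omitted.*

## 4 FaroPile

The algorithm is named after the faro shuffle, which interleaves two halves of a deck exactly. It follows one rule:

> *Alternate between the two halves of the table, and apply the same rule inside each half. Randomize only which half goes first.*

**Notations and Definitions.** For $n\le k\le N$ and $p\in[1,\infty]$, let
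$$
U_p(k)=\frac kn\min\Big\{\frac kn,\,p\Big\},\qquad H(k)=\frac1N\sum_{k\le j<N}jh_j,\qquad h_*(p)=\min_{n\le k\le N}\{U_p(k)+H(k)\}.
$$

### 4.1 The FaroPile Algorithm

The parameter is a level $k\in[n,N]$ with $r:=k/n\le b$. Build the complete binary tree whose leaves are the blocks in storage order. Give each internal node an independent, uniformly random pointer to one of its children. Independently, split each block uniformly at random into $r$ ordered pieces of equal size. Each *round* then has three steps.

1. **(Select)** Repeat $k$ times: follow the pointers from the root to a leaf, flipping each pointer after use. Read that block, and keep its next piece in cyclic order.
2. **(Shuffle)** Permute the $nb$ buffered tuples uniformly at random.
3. **(Update)** Take one step per tuple, with $\eta_t=\frac6{\mu(t+6\kappa)}$, where $t$ counts all earlier steps. Empty the buffer.

**Intuition behind FaroPile.** If $N=8$ and all pointers start on the left, the block order is $1,5,3,7,2,6,4,8$. The read counts of sibling segments never differ by more than one. Under a random order, the counts of the two halves of the table typically differ by about $\sqrt N$. Moreover, each round takes one piece from every level-$k$ segment, so all variation between those segments cancels within the round.

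**Performance.** For $k=n$, nothing is discarded. FaroPile then makes as many reads and updates as CorgiPile, uses the same buffer, and stores $N-1$ pointer bits. A larger $k$ cancels more levels but uses only a fraction $1/r$ of each read.

### 4.2 Convergence Analysis

**Theorem 2.** *Let Assumption 1 hold, let $\|x_0-x^*\|\le R$, and let $Q=KN$ be a positive multiple of $k$. After its $T=Qb/r$ steps, FaroPile satisfies*
$$
\mathbb E\|x_T-x^*\|^2\lesssim\frac{\kappa^3R^2}{T^3}+\Big(r\min\{r,K\}+\frac1N\sum_{k\le j<N,\ j\le Q}jh_j\Big)\mathcal E .
$$
*For every integer $K\ge1$, some admissible $k$ makes the bracket equal to $h_*(K)$. For a random table, item 3 of Assumption 1 need only hold in expectation.*

**Comparison to CorgiPile.** Take $k=n$ in Example 1(a). At the end of every round, including those in the first pass, the second term is at most a constant times
$$
\frac{\kappa\sigma^2}{\mu^2}\Big(\frac{\min\{T,m\}}{T^2}+\frac{Cb^2\log(N/n)}{T^2}\Big).
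$$
The factor $h_D$ no longer multiplies $1/T$. For a small buffer, the bound of [16] already contains a term of order $b^2/T^2$.

As an indication of scale, the criteo table of [16] with 10 MB blocks has $N\approx5{,}000$ and $b\approx18{,}000$. With a 10% buffer, $1+\frac bN\log\frac Nn\approx13$. This evaluates the formula without its constants and is not a measurement.

**Theorem 3.** *Fix any profile, any $K\ge\kappa/2$ and any $R>0$, and put $p=2K/\kappa$. The bound*
$$
\mathbb E\|\hat x-x^*\|^2\gtrsim\min\{R^2,\ h_*(p)\,\mathcal E\}
$$
*holds, from a point $x_0$ at distance $R$ from $x^*$, in each of the following cases:*

*(a) for every loader, on one fixed table in dimension $m+1$;*

*(b) for every oblivious loader, on one distribution over tables in dimension 2.*

*All these tables satisfy Assumption 1.*

**Tightness.** Apart from the terms involving $R$, Theorems 2 and 3 match in the following sense.

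- If $K\ge\frac\kappa2\sqrt{h_*(\infty)}$, then every $k$ with $k/n>p$ has $U_p(k)>p^2\ge h_*(\infty)$. Hence $h_*(p)=h_*(\infty)\ge h_*(K)$, and the bounds agree up to absolute constants.
- For any integer $K\ge1$, apply Theorem 3 with $L=2\mu$. Its tables also satisfy Assumption 1 for every larger $L$, and now $p=K$. So the bounds agree up to $O(\kappa)$, even for a single pass.

The best $k$ can lie strictly between $n$ and $N$. For the profile $h_k=\max\{1,b/k^2\}$ of Example 1(b), balancing $r^2$ against $b/(rnN)$ gives
$$
h_*(\infty)\asymp\min\big\{(N/n)^2,\ 1+(b/(nN))^{2/3}\big\}.
$$

**Two classes.** The tables of Theorem 3 can vary throughout the table at every scale, while the trend of a two-class table has a single jump. One jump at an unknown position turns out to be equally hard.

**Theorem 4.** *Let $K\ge\kappa/2$, $R>0$ and $p=2K/\kappa$. There are a distribution over sorted two-class tables in dimension 3 and a point $x_0$ with $\|x_0-x^*\|=R$ such that every oblivious loader satisfies*
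$$
\mathbb E\|\hat x-x^*\|^2\gtrsim\min\{R^2,\ h\,\mathcal E\},\qquad h=\min_{n\le k\le N}\Big\{U_p(k)+\frac bN\log\frac Nk\Big\}.
$$

By Example 1(a), Theorem 2 matches this bound in the same sense as above. If $b\le N$, the inequality $r-1\ge\log r$ gives $h=1+\frac bN\log\frac Nn$ for every $p$. In general, $h$ stays bounded exactly when $\min\{\frac Nn,\frac bN\log\frac Nn\}$ does. With a buffer of $O(1)$ blocks, the threshold for a constant price is therefore $b\asymp\sqrt{m/\log m}$.

**Remark 1 (Hessians).** The hard objective is smooth but not twice differentiable, so it lies outside the Lipschitz-Hessian class of [16]. We do not claim these lower bounds for arbitrary outputs in that class. A version for the loss along the trajectory does hold for quadratics; see Appendix C.7.

## 5 Related Work

**Storage-aware shuffling.** CorgiPile and $h_D$ are due to Xu et al. [16]. Corgi² [7] lowers $h_D$ with an offline pass, and [18] obtains full-shuffle guarantees from limited independence and matrix transposition. Nguyen et al. [12] analyze reshuffling of blocks through the variance at a single scale. Stratified sampling for SGD [17] and two-level shuffling [11] use one given partition of the data.

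**Example ordering.** Prefix sums of gradient errors are known to control convergence [9, 10, 11], and [9] applies quasi-Monte Carlo sequences to data augmentation. GraB [8] reduces these sums using observed gradients and random access. Our Lemma 1 adapts the shifted-optimum argument of Mishchenko et al. [10] to decreasing steps.

**Lower bounds for SGD.** The closest bounds we know are those of Cha et al. [3]; see [4] for a survey. For constant steps, they prove an objective gap of order $\mu\mathcal E$ for random reshuffling with $K\gtrsim\kappa$, and of order $\mu\mathcal E/m$ for arbitrary permutations. By strong convexity, Theorem 3 gives a gap of order $h_*(p)\mu\mathcal E$ for arbitrary orders and varying steps when $R$ is large enough. The idea of turning fluctuations into a one-sided drift with a non-quadratic objective comes from Rajput et al. [14].

**Discrepancy theory.** Our block order is the van der Corput sequence under Owen's scrambling, and its Haar variance analysis follows [13]. The pointers form a rotor walk [6]. The logarithm in Theorem 4 is related to the $L^2$ bound of Roth [15] and the $L^1$ bound of Halász [5]. Square functions are an established way to sum the scales in Roth's method [1]. Those arguments start from boxes that contain no points. Here a segment that is not being read can still be served from the buffer, and Lemma 5 quantifies the cost of doing so.

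## 6 Conclusion

For plain SGD with smooth, strongly convex losses on read-only storage, the price of skipping a full shuffle is determined by the block variances at all scales. A buffer cancels the coarsest levels, and each remaining level $j$ costs $jh_j/N$. On sorted tables the total can be far below $h_D$, and a simple block order attains it. The exact dependence on $\kappa$ for few passes, lower bounds for less than one pass, and the optimal price under a Lipschitz Hessian are not settled here.

## References

1. D. Bilyk. On Roth's orthogonal function method in discrepancy theory. *Uniform Distribution Theory*, 2011.
2. D. L. Burkholder. Distribution function inequalities for martingales. *Annals of Probability*, 1973.
3. J. Cha, J. Lee, C. Yun. Tighter lower bounds for shuffling SGD: random permutations and beyond. *ICML*, 2023.
4. K. Emmanouilidis. Random reshuffling: general analysis and improved rates. arXiv:2612.42798.
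5. G. Halász. On Roth's method in the theory of irregularities of point distributions. *Recent Progress in Analytic Number Theory*, 1981.
6. A. Holroyd, J. Propp. Rotor walks and Markov chains. *Algorithmic Probability and Combinatorics*, 2010.
7. E. Livne, G. Kaplun, E. Malach, S. Shalev-Shwartz. Corgi²: a hybrid offline-online approach to storage-aware data shuffling for SGD. arXiv:2309.01640.
8. Y. Lu, W. Guo, C. De Sa. GraB: finding provably better data permutations than random reshuffling. *NeurIPS*, 2022.
9. Y. Lu, S. Y. Meng, C. De Sa. A general analysis of example-selection for stochastic gradient descent. *ICLR*, 2022.
10. K. Mishchenko, A. Khaled, P. Richtárik. Random reshuffling: simple analysis with vast improvements. *NeurIPS*, 2020.
11. A. Mohtashami, S. Stich, M. Jaggi. Characterizing & finding good data orderings for fast convergence of sequential gradient methods. arXiv:2202.01838.
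12. L. Nguyen, D. Phan, J. Kalagnanam. Learning to shuffle: block reshuffling and reversal schemes for stochastic optimization. arXiv:2604.00260.
13. A. B. Owen. Monte Carlo variance of scrambled net quadrature. *SIAM Journal on Numerical Analysis*, 1997.
14. S. Rajput, A. Gupta, D. Papailiopoulos. Closing the convergence gap of SGD without replacement. *ICML*, 2020.
15. K. F. Roth. On irregularities of distribution. *Mathematika*, 1954.
16. L. Xu et al. Stochastic gradient descent without full data shuffle. arXiv:2206.05830.
17. P. Zhao, T. Zhang. Accelerating minibatch stochastic gradient descent using stratified sampling. arXiv:1405.3080.
18. The benefits of full data shuffle, now with optimal I/O cost: $k$-wise independence and matrix transposition to the rescue. *ICML*, 2026.

---

# Appendix: Proofs of the Theorems

## A Preliminaries

**Fact 1.** Draw $s$ vectors without replacement from a finite list. The variance of their sum is at most $s$ times the average squared norm in the list, since distinct draws are nonpositively correlated.

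**Fact 2 (Khintchine).** For independent uniform signs $\omega_i$ and real numbers $a_i$, we have $\mathbb E|\sum_i\omega_ia_i|\ge(\sum_ia_i^2/3)^{1/2}$.

**Fact 3 (Burkholder [2, Theorem 3.1]).** If a finite real martingale has differences $d_j$ and final value $M$, then for every $z>0$,
$$
z\,\mathbb P\Big(\big(\textstyle\sum_jd_j^2\big)^{1/2}>z\Big)\le3\,\mathbb E|M| .
$$

**Lemma 1.** *Let item 1 of Assumption 1 hold. Let $x_{t+1}=x_t-\eta_t\nabla f_{i_t}(x_t)$, where $\eta_t=\frac6{\mu(t+6\kappa)}$, $\|x_0-x^*\|\le R$, and $(i_t)$ is any random sequence. Put $S_t=\sum_{s<t}\nabla f_{i_s}(x^*)$. If $\mathbb E\|S_t\|^2\le\Phi$ for all $t\le T$, then*
$$
\mathbb E\|x_T-x^*\|^2\lesssim\frac{\kappa^3R^2}{T^3}+\frac{\kappa\Phi}{\mu^2T^2}.
$$

*Proof.* Put $\tilde x_t=x^*-\eta_tS_t$ and $e_t=x_t-\tilde x_t$. Fix $t$, and write $f=f_{i_t}$, $\eta=\eta_t\le1/L$ and $\zeta=\nabla f(x_t)-\nabla f(x^*)$. With $\mathcal B(x,x')=f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle$, we have
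$$
\langle\zeta,e_t\rangle=\mathcal B(\tilde x_t,x_t)+\mathcal B(x_t,x^*)-\mathcal B(\tilde x_t,x^*)\ge\frac\mu2\|e_t\|^2+\frac{\|\zeta\|^2}{2L}-\frac L2\eta^2\|S_t\|^2 .
$$
Hence $\|e_t-\eta\zeta\|^2\le(1-\mu\eta)\|e_t\|^2+L\eta^3\|S_t\|^2$.

Next, $e_{t+1}=e_t-\eta\zeta-(\eta_t-\eta_{t+1})S_{t+1}$, and $0\le\eta_t-\eta_{t+1}\le\mu\eta^2/6$. Young's inequality with parameter $\mu\eta/2$ gives
$$
\mathbb E\|e_{t+1}\|^2\le(1-\mu\eta/2)\,\mathbb E\|e_t\|^2+2L\eta^3\Phi .
$$
Let $\nu=t+6\kappa$, so that $\mu\eta/2=3/\nu$. Since $\nu^2(\nu-3)\le(\nu-1)^3$,
$$
\nu^3\,\mathbb E\|e_{t+1}\|^2\le(\nu-1)^3\,\mathbb E\|e_t\|^2+432\kappa\Phi/\mu^2 .
$$
Summing over $t<T$ gives $\mathbb E\|e_T\|^2\le(6\kappa/T)^3R^2+432\kappa\Phi/(\mu T)^2$. Finally, $\|x_T-x^*\|^2\le2\|e_T\|^2+2\eta_T^2\|S_T\|^2$. ∎

## B Proof for FaroPile (Theorem 2)

Write $g_i=\nabla f_i(x^*)$ and $g_I=\nabla f_I(x^*)$, and identify tree nodes with segments. First consider the end of a round, after $q\le Q$ reads and $t=qb/r$ steps.

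Let $c_I$ be the number of walks that have visited $I$. It depends only on the initial pointers of the strict ancestors of $I$. Each walk ends at a uniformly random leaf, so $\mathbb Ec_I=q/j$ at level $j$. Let $A_l$ be the union of the pieces of $B_l$ used in its current incomplete cycle. Then
$$
S_t=\underbrace{\frac br\sum_lc_{B_l}\,g_{B_l}}_{\mathcal I_1}+\underbrace{\sum_l\sum_{i\in A_l}(g_i-g_{B_l})}_{\mathcal I_2}.
$$

**Bound of $\mathcal I_1$.** For an internal node $I$ with children $I',I''$, put $d_I=(g_{I'}-g_{I''})/2$. Let $\omega_I=1$ if its pointer initially points to $I'$, and $\omega_I=-1$ otherwise. The mean gradient at the root is zero, so
$$
\sum_lc_{B_l}g_{B_l}=\sum_I(c_{I'}-c_{I''})\,d_I=\sum_I\omega_I\,\mathbf 1[c_I\text{ odd}]\,d_I .
$$
These terms are orthogonal in expectation. Indeed, for two distinct nodes, the sign of one at the greater or equal depth is independent of the other three random factors.

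Because the pointers alternate, each round visits every node at a level $j\le k$ exactly $k/j$ times. So $c_I$ is even at levels $j<k$. At the other levels, $\mathbb P(c_I\text{ odd})\le\min\{1,Q/j\}$.

By Pythagoras, the sum of $\|d_I\|^2$ over level $j$ equals $j(v_j-v_{2j})$, where $v_N=0$. Therefore
$$
\mathbb E\|\mathcal I_1\|^2\le\frac{b^2}{r^2}\sum_{k\le j<N}\min\{j,Q\}(v_j-v_{2j})\le\frac{3b^2}{r^2}\sum_{k\le j<N,\ j\le Q}jv_j .
$$
For the last inequality, let $j_0\ge k$ be the largest power of two not exceeding $Q$. The terms with $j>Q$, if any, telescope to $Qv_{2j_0}\le2j_0v_{j_0}$.

**Bound of $\mathcal I_2$.** Given the pointers, the $A_l$ are independent uniform subsets of fixed sizes. So $\mathcal I_2$ has conditional mean zero and is orthogonal to $\mathcal I_1$ in expectation. Also $\mathbb E|A_l|/b\le\min\{1,t/m\}$. Fact 1 gives $\mathbb E\|\mathcal I_2\|^2\le\sigma^2\min\{m,T\}$.

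**Inside a round.** Condition on everything except this round's shuffle. The conditional mean of $S_t$ is a convex combination of its values at the two ends of the round. By Fact 1, its conditional variance is at most the sum of $\|g_i\|^2$ over the buffer. Each tuple is buffered with probability $n/N$, so this sum has mean at most $nb\sigma^2\le\sigma^2\min\{m,T\}$.

Lemma 1 thus applies with
$$
\Phi=2\sigma^2\min\{m,T\}+\frac{3b\sigma^2}{r^2}\sum_{k\le j<N,\ j\le Q}jh_j .
$$
Substituting $T=Km/r$ gives the stated bound. The estimate is linear in the $v_j$, so bounds on their expectations suffice.

If $K\ge1$ is an integer, a minimizer in $h_*(K)$ satisfies $r\le h_*(K)\le1+H(n)<1+b$, so it is admissible. ∎

## C Proofs of the Lower Bounds

### C.1 The Hard Objective

Take vectors $g_1,\dots,g_m\in\mathbb R^d$ with sum zero, and write $x=(u,y)\in\mathbb R^d\times\mathbb R$. Let $\gamma=\kappa^{-1/2}$, and let $\mathcal C$ be the convex cone $\{\|u\|\le\gamma y\}$. Define
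$$
F(x)=\frac\mu2\|x\|^2+\frac{L-\mu}2\operatorname{dist}(x,\mathcal C)^2,\qquad f_i(x)=F(x)+\langle g_i,u\rangle,\qquad x_0=(0,R).
$$
Half the squared distance to a closed convex set is convex and 1-smooth. So item 1 of Assumption 1 holds, $x^*=0$, and $\nabla f_i(x^*)=(g_i,0)$.

For $y>0$, the distance to $\mathcal C$ is $(\|u\|-\gamma y)_+/\sqrt{1+\gamma^2}$. Put $\lambda=(L-\mu)/(1+\gamma^2)$, which lies in $[L/3,L-\mu]$. By induction, $y_t>0$ for all $t$, and
$$
y_{t+1}=(1-\mu\eta_t)y_t+\eta_t\lambda\gamma\,(\|u_t\|-\gamma y_t)_+,\qquad\|\nabla_uF(x_t)\|\le L\|u_t\|. \tag{1}
$$

In each application, either the $g_i$ are deterministic or the loader is oblivious. We condition on the loader's random seed. Its reads, weights and output coefficients are then deterministic, and $\mathbb E$ refers to the $g_i$.

A *window* is a run of consecutive steps of total size $\Delta=\sum_t\eta_t\ge1/\mu$. Its *fluctuation* is $X=\frac1\Delta\sum_t\eta_t\,\mathbb E\|u_t\|$.

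**Lemma 2.** *If every window has $X\ge\xi>0$, then $\mathbb E\|\hat x\|^2\gtrsim\min\{R^2,\kappa\xi^2\}$.*

*Proof.* Let $Y=\min\{R,\sqrt\kappa\,\xi/13\}$ and $\bar y_t=\mathbb Ey_t$. It suffices to show $\bar y_t\ge Y/4$ for all $t$, since this passes to convex combinations.

Suppose $t_1$ is the first index with $\bar y_{t_1}<Y/4$. Let $t_0<t_1$ be the last earlier index with $\bar y_{t_0}\ge Y$. By (1), $\bar y_{t_0}\le2\bar y_{t_0+1}<2Y$, so $\bar y_t\le2Y$ on $[t_0,t_1)$.

Let $\Delta$ be the total size of these steps. Since $1-z\ge4^{-z}$ on $[0,\frac12]$, we have $Y/4>\bar y_{t_1}\ge4^{-\mu\Delta}Y$. So these steps form a window. Summing (1) and using $\lambda\gamma^2\le\mu$ gives
$$
0>\bar y_{t_1}-\bar y_{t_0}\ge\Delta(\lambda\gamma X-4\mu Y).
$$
Thus $X<12Y/\sqrt\kappa<\xi$, a contradiction. ∎

### C.2 From Iterates to Weights

Fix a window and delete all steps of size zero. We use step size as a clock. Step $t$ occupies $[\tau_t,\tau_{t+1})$, with $\tau_{t+1}=\tau_t+\eta_t$, and the window is $[0,\Delta)$. Every step has length at most $\Delta/2$. A read between steps $t-1$ and $t$ is *dated* $\tau_t$, which may be negative. Let $t(\tau)$ be the step in progress at time $\tau$.

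For $0\le\tau\le\tau+s<\Delta$, let $w(\tau,s)\in\mathbb R^m$ be the sum of the weight vectors of the steps that end in $(\tau,\tau+s]$. These are the steps $t(\tau)\le t<t(\tau+s)$. For a function $\psi$ of weight vectors, put
$$
\psi[s]=\frac1\Delta\int_0^{\Delta-s}\psi(w(\tau,s))\,d\tau .
$$
Write $w(I)=\sum_{i\in I}w_i$ and $|w|=\sum_iw_i$. For levels $j\le m$, define
$$
\Gamma(w)=\mathbb E\Big\|\sum_iw_ig_i\Big\|,\qquad D_j(w)=\Big(\sum_{I\text{ at level }j}\big(w(I)-|w|/j\big)^2\Big)^{1/2}.
$$
By Cauchy–Schwarz, every set $A$ of tuples satisfies
$$
\big|w(A)-|w|\,|A|/m\big|\le\sqrt{|A|}\,D_m(w). \tag{2}
$$

Recall that $p=2K/\kappa\ge1$, and set
$$
\varepsilon=2^{-10},\qquad\delta=\frac\varepsilon{\mu Q},\qquad\beta=\delta\sqrt{\frac Nb}=\frac\varepsilon{\mu K\sqrt m},\qquad s_0=2pN\delta=\frac{4\varepsilon}L .
$$
Then $Q\delta\le\varepsilon\Delta$ and $s_0\le\min\{1/L,2\varepsilon\Delta\}$. Also $\kappa\sigma^2\beta^2=\varepsilon^2\mathcal E$. By Lemma 2, a lower bound with price $h$ follows once every window satisfies
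$$
X\gtrsim\sigma\beta\sqrt h. \tag{3}
$$

Finally, draw $(\tau,s)$ uniformly from $[0,\Delta)\times[0,s_0]$. Let $W=w(\tau,s)$ if $\tau+s<\Delta$, and $W=0$ otherwise. Whenever $\psi(0)=0$, we have $\mathbb E_W\psi(W)=\frac1{s_0}\int_0^{s_0}\psi[s]\,ds$.

**Lemma 3.** *For every $s\le s_0$, $\Gamma[s]\le3X$. In particular, $\mathbb E_W\Gamma(W)\le3X$.*

*Proof.* The update rule gives
$$
\sum_iw_i(\tau,s)g_i=u_{t(\tau)}-u_{t(\tau+s)}-\sum_{t(\tau)\le t<t(\tau+s)}\eta_t\nabla_uF(x_t).
$$
Take expected norms and integrate over $\tau$. Each of the first two terms contributes at most $\Delta X$. A given step occurs in the sum for a set of $\tau$ of measure at most $s$. So by (1) the sum contributes at most $sL\Delta X\le\Delta X$. ∎

**Lemma 4.** $D_m[N\delta]\ge\beta/8$.

*Proof.* Let $s=N\delta\le\varepsilon\Delta$ and $w=w(\tau,s)$. Let $q(\tau)$ count the reads dated in $(\tau,\tau+s]$. We claim that
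$$
\sqrt m\,D_m(w)\ge|w|/2-4s\,q(\tau)/N. \tag{4}
$$
The buffer at step $t(\tau)$ has at most $m/2$ tuples. If $q(\tau)\le N/4$, then at least $m/4$ tuples have weight zero, which gives (4). Otherwise, apply (2) to the complement of that buffer. It has at least $m/2$ tuples. Its weight is at most $s$, because it receives weight only from steps lying inside $(\tau,\tau+s]$. This again gives (4).

Let $\varphi(\tau)=\tau_{t(\tau)}$, which lies in $[\tau-\Delta/2,\tau]$. Then $|w|=\varphi(\tau+s)-\varphi(\tau)$, so
$$
\int_0^{\Delta-s}|w|\,d\tau=\int_0^s\big(\varphi(\tau+\Delta-s)-\varphi(\tau)\big)\,d\tau\ge s(\Delta/2-s).
$$
Also $\int q(\tau)\,d\tau\le sQ$. Integrating (4) gives $\sqrt m\,D_m[s]\ge s(\frac14-\frac\varepsilon2-4\varepsilon)\ge s/8$. Since $s/\sqrt m=\beta$, the lemma follows. ∎

### C.3 What a Buffer Can Hide

Call $w\ge0$ *$j$-starved* if $|w|\ge j\delta/2$ and at least half of the level-$j$ segments have weight at most $\delta/8$. The next lemma says that a loader either overuses a small set of buffered tuples or starves segments at every fine level.

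**Lemma 5.** *Let $n\le\varepsilon N$ and $n\le k\le N$. At least one of the following holds.*

*(i) $D_m[s]\gtrsim\beta\sqrt{U_p(k)}$ for some $s\le s_0$.*

*(ii) For every level $j\in[k,N]$ and every continuous, even, subadditive $\psi\ge0$ with $\psi(0)=0$,*
$$
\mathbb E_W\psi(W)\ge\tfrac1{32}\inf\{\psi(w):w\text{ is }j\text{-starved}\}.
$$

*Proof.* Set
$$
\delta_0=k\delta/2,\qquad J=\big\lfloor\min\{\varepsilon N/n,\ pN/k\}\big\rfloor\ge1,\qquad s_1=J\delta_0\le s_0 .
$$
Call a positive weight $w_{t,i}$ *old* if the last read of the block of $i$ before step $t$ is dated earlier than $\tau_{t+1}-\delta_0$. Tuple $i$ is then in the buffer throughout $[\tau_{t+1}-\delta_0,\tau_{t+1})$. All the weight of a step longer than $\delta_0$ is old. Let $\Delta_{\rm old}$ be the total old weight of the steps that end in $[s_1,\Delta-s_1]$.

**Case 1: $\Delta_{\rm old}>2\varepsilon\Delta$.** Every tuple with old weight in $w=w(\tau,s_1)$ is in the buffer at one of the times $\tau,\tau+\delta_0,\dots,\tau+(J-1)\delta_0$. There are at most $Jnb\le\varepsilon m$ such tuples. By (2), the old weight in $w$ is at most $\varepsilon|w|+\sqrt{Jnb}\,D_m(w)$. Integrating over $\tau$ gives
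$$
s_1\Delta_{\rm old}\le\varepsilon s_1\Delta+\sqrt{Jnb}\;\Delta\,D_m[s_1].
$$
Since $J\ge\frac{\varepsilon N}{2k}\min\{k/n,p\}$, we obtain
$$
D_m[s_1]^2\ge\frac{\varepsilon^2Jk^2\delta^2}{4nb}\ge\frac{\varepsilon^3}8\beta^2U_p(k),
$$
which is (i).

**Case 2: $\Delta_{\rm old}\le2\varepsilon\Delta$.** Fix $j\in[k,N]$, and consider $\tau\in[\Delta/8,3\Delta/8]$. All steps from $t(\tau)$ through $t(\tau+j\delta)$ end in $[s_1,\Delta-s_1]$. Discard $\tau$ if any of the following occurs.

- The step in progress at $\tau+j\delta$ is longer than $\delta_0$. Such $\tau$ have measure at most $\Delta_{\rm old}$.
- The old weight in $w(\tau,j\delta)$ exceeds $j\delta/32$. By Markov's inequality, such $\tau$ have measure at most $32\Delta_{\rm old}$.
- More than $j/4$ reads are dated in $[\tau-\delta_0,\tau+j\delta]$. This interval has length at most $3j\delta/2$, so such $\tau$ have measure at most $6Q\delta$.

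The discarded measure is at most $72\varepsilon\Delta<\Delta/8$. A set of measure at least $\Delta/8$ remains.

For a remaining $\tau$, the vector $w=w(\tau,j\delta)$ has $|w|\ge j\delta-\delta_0\ge j\delta/2$. At least $3j/4$ segments have no read dated in $[\tau-\delta_0,\tau+j\delta]$, so they carry only old weight. At most $j/4$ of them have weight above $\delta/8$. Hence $w$ is $j$-starved.

Let $\psi_{\min}$ be the infimum in (ii). For $s\in[s_0/2,s_0]$ we have $s\ge j\delta$ and
$$
w(\tau,j\delta)=w(\tau,s)-w(\tau+j\delta,\,s-j\delta).
$$
Apply $\psi$ and integrate over the remaining $\tau$. This gives $\psi_{\min}/8\le\psi[s]+\psi[s-j\delta]$. Integrating over $s\in[s_0/2,s_0]$ gives $s_0\psi_{\min}/16\le2s_0\,\mathbb E_W\psi(W)$, which is (ii). ∎

**Lemma 6.** *Suppose $\Gamma(w)\gtrsim\sigma D_m(w)$ for all $w$. Let $H\ge0$ be any function of the level with $H(N)=0$, and put $h=\min_{n\le k\le N}\{U_p(k)+H(k)\}$. Then either the window satisfies (3), or Lemma 5(ii) holds for some $k<N$ with $H(k)\ge h/2$.*

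*Proof.* We have $U_p(n)=1$ and $h\le U_p(N)\le(N/n)^2$. If $h<2$ or $n>\varepsilon N$, then $h\lesssim1$, and Lemmas 3 and 4 give (3).

Otherwise, take the largest $k$ with $U_p(k)\le h/2$. Then $k<N$, $H(k)\ge h/2$, and $U_p(k)\ge U_p(2k)/4>h/8$. Apply Lemma 5. Its alternative (i), together with Lemma 3, gives (3). ∎

### C.4 Proof of Theorem 1

Draw independent uniform signs $\omega_1,\dots,\omega_N$, with average $\bar\omega$. Put $g_i=\sigma(\omega_l-\bar\omega)$ for $i\in B_l$. The variance is at most $\sigma^2$, and $|g_i|\le2\sigma$.

The tuples in a block are identical, and the buffer of CorgiPile meets at most $n$ blocks. So we may regard it as a loader for a table with $N$ blocks of one tuple each. For that table, Fact 2 gives $\Gamma\ge\sigma D_N/\sqrt3$. Lemmas 3 and 4, with $b=1$ and $m=N$, give $X\gtrsim\sigma/(\mu K\sqrt N)$ in every window. Since $\kappa\sigma^2/(\mu^2NK^2)=b\mathcal E$, Lemma 2 gives the stated bound.

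The law of the block choices of CorgiPile is invariant under permutations of the blocks. Sorting the blocks by sign therefore leaves its expected error unchanged, and it produces a sorted two-class table. ∎

### C.5 Proof of Theorem 3

**The table.** Let $P_j$ be the orthogonal projection of $\mathbb R^m$ onto the vectors that are constant on level-$j$ segments. These projections are nested, so they have a common orthonormal eigenbasis. Put $h_N=0$, and let $a_{2j}=\sigma^2(h_j-h_{2j})/(2b)\ge0$ for $j<N$. Let $A$ be the positive semidefinite matrix with
$$
A^2=\frac{\sigma^2}2(P_m-P_1)+\sum_{2\le j\le N}a_j\frac mj(P_j-P_1).
$$
Then
$$
\|Aw\|^2=\frac{\sigma^2}2D_m(w)^2+\sum_{2\le j\le N}a_jD_j(w)^2. \tag{5}
$$

For part (a), let $g_i$ be the $i$-th column of $A$. For part (b), let $g_i=(A\zeta)_i$, where $\zeta$ has independent uniform signs as its coordinates in the common eigenbasis. In both cases $\sum_ig_i=0$ and $\Gamma(w)\ge\|Aw\|/\sqrt3$, using Fact 2 for (b).

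In both cases, and for every choice of signs,
$$
\frac1m\sum_i\|g_i\|^2=\frac{\operatorname{tr}A^2}m\le\frac{\sigma^2}2+\frac{h_1\sigma^2}{2b}\le\sigma^2,
$$
$$
v_k=\frac{\operatorname{tr}\big((P_N-P_k)A^2\big)}m\le\frac{\sigma^2}{2b}+\sum_{k<j\le N}a_j=\frac{(1+h_k)\sigma^2}{2b}\le\frac{h_k\sigma^2}b .
$$
So Assumption 1 holds.

**Bound of $X$.** By (5), Lemma 6 applies with $h=h_*(p)$. It remains to treat its second alternative.

A $j$-starved vector has $D_j(w)\ge\sqrt{j/2}\cdot\frac{3\delta}8\ge\delta\sqrt j/4$. Since $D_j$ is a seminorm, Lemma 5(ii) gives $\mathbb E_WD_j(W)\ge\delta\sqrt j/128$ for $k\le j\le N$. By (5) and Jensen's inequality for the Euclidean norm,
$$
\big(\mathbb E_W\|AW\|\big)^2\ge\sum_{2k\le j\le N}a_j\big(\mathbb E_WD_j(W)\big)^2\gtrsim\frac{\delta^2\sigma^2}b\sum_{k\le j<N}j(h_j-h_{2j}).
$$
The last sum equals $kh_k+\frac12\sum_{2k\le j<N}jh_j$, which is at least $NH(k)/2$. Lemma 3 now gives $X\gtrsim\sigma\beta\sqrt{H(k)}$. Since $H(k)\ge h/2$, this proves (3). ∎

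### C.6 Proof of Theorem 4

**The table.** Let the class boundary $\theta$ be uniform on $\{1,\dots,m\}$. Independently, let $\omega_1,\dots,\omega_m$ be independent uniform signs, with average $\bar\omega$. Put
$$
g_i=\frac\sigma2\Big(\mathbf 1[i\le\theta]-\frac\theta m,\ \ \omega_i-\bar\omega\Big)\in\mathbb R^2 .
$$
These vectors sum to zero, have variance at most $\sigma^2$, and have norm at most $2\sigma$. Given $\theta$ and the contents of the two classes, the order inside each class is uniform. So this is a distribution over sorted two-class tables.

Define $M(\theta;w)=\sum_{i\le\theta}(w_i-|w|/m)$. The two coordinates of the $g_i$ give, respectively,
$$
\Gamma(w)\ge\frac\sigma2\,\mathbb E_\theta|M(\theta;w)|,\qquad\Gamma(w)\ge\frac\sigma{2\sqrt3}D_m(w). \tag{6}
$$
Apply Lemma 6 with $H(k)=\frac bN\log\frac Nk$. Again only its second alternative remains. Put $\Lambda=\log(N/k)\ge1$.

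**One level.** Regard $M(\cdot\,;w)$ as a vector in $\mathbb R^m$, and let $d_j(\cdot\,;w)=(P_{2j}-P_j)M(\cdot\,;w)$ for $j<m$. As functions of $\theta$, these are the differences of a martingale with final value $M$. They are linear in $w$. On a level-$j$ segment, $|d_j|$ is half the absolute difference between the averages of $M$ over the two halves of the segment.

Let $k\le j<N$, and let $w$ be $j$-starved. Take a level-$j$ segment $I$ with $w(I)\le\delta/8$. For $\theta$ in its left half,
$$
M\Big(\theta+\frac m{2j};w\Big)-M(\theta;w)\le w(I)-\frac{|w|}{2j}\le-\frac\delta8 .
$$
So $|d_j|\ge\delta/16$ on $I$, and such segments cover at least half of the table. The function
$$
\psi_j(w)=\mathbb E_\theta\min\{1,\ 16|d_j(\theta;w)|/\delta\}
$$
is continuous, even and subadditive, and it is at least $1/2$ on $j$-starved vectors. Lemma 5(ii) gives $\mathbb E_W\psi_j(W)\ge1/64$.

**All levels together.** Take $\theta$ and $W$ independent, and let
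$$
Z=\frac1\Lambda\sum_{k\le j<N}\min\{1,\ 16|d_j(\theta;W)|/\delta\}.
$$
Then $0\le Z\le1$ and $\mathbb EZ\ge1/64$, so $\mathbb P(Z>2^{-7})\ge2^{-7}$. On this event, Cauchy–Schwarz gives $(\sum_jd_j^2)^{1/2}>2^{-11}\delta\sqrt\Lambda$.

Apply Fact 3 for each fixed $W$, and then average over $W$. This gives
$$
\mathbb E_W\mathbb E_\theta|M(\theta;W)|\ge2^{-18}\delta\sqrt\Lambda/3 .
$$
Since $\delta^2\Lambda=\beta^2H(k)\ge\beta^2h/2$, inequality (6) and Lemma 3 prove (3). ∎

### C.7 Quadratic Objectives

Keep the vectors $g_i$ from any of the three proofs above, and let $h$ be the price in the corresponding theorem. Replace $F$ by the quadratic $\frac L2\|u\|^2+\frac\mu2y^2$. The bound on $X$ used $F$ only through $\|\nabla_uF\|\le L\|u\|$, so (3) still holds in every window.

If $\sum_t\eta_t<1/\mu$, then $y_t\ge R/4$ throughout the run. Otherwise the whole run is a window, and Jensen's inequality gives
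$$
\frac{\sum_t\eta_t\,\mathbb E[F(x_t)-F(x^*)]}{\sum_t\eta_t}\ge\frac L2X^2\gtrsim\mu h\,\mathcal E .
$$
So on quadratics, any run that reduces its initial distance by more than a factor of four pays the same price in its step-weighted average loss. ∎
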